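# Wireless Power Transfer without the All-or-None Threat: How Many Users Can N Channels Retain?

Claude

*Autonomous unpublished manuscript*

**Abstract**—Wireless power is a non-excludable public good. Zhang, Huang and Zhang finance it by Lindahl taxes and secure participation by a threat: if one energy user (EU) stays out, the energy transmitter (ET) switches off. We ask how many EUs participate voluntarily if the ET instead serves the remaining EUs efficiently. We assume weighted $\alpha$-fair utilities with a fixed $\alpha>0$, under which one channel retains a bounded number of EUs. We prove that the maximum for $N$ channels, over all gains and weights, is $\Theta(2^N)$. For every $\epsilon>0$ below a constant depending only on $\alpha$, the maximum number of EUs who would keep at most a fraction $\epsilon$ of their power by leaving is exactly $2^N-1$. These counts require very unequal EUs. If taxes differ by a factor of at most $\Delta$, with $1+\log_2\Delta\le 2^{N/16}$, the maximum is $\Theta(N(1+\log\Delta))$. Under beamforming on one channel, two antennas retain boundedly many EUs, whereas three antennas retain any number for suitable channel vectors and weights.

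**Index Terms**—Wireless Power Transfer, Public Goods, Voluntary Participation, Lindahl Allocation, Energy Beamforming.

## 1 Introduction

### 1.1 Motivation

A device can harvest wireless power whether or not it pays. Zhang, Huang and Zhang [1] therefore treat wireless power transfer (WPT) as a public goods problem and solve it in two phases. In Phase I, each EU says whether he will participate. In Phase II, their Multi-Channel Power and Taxation (MPAT) Mechanism implements a constrained Lindahl allocation. Participation is voluntary because the ET transmits nothing unless everyone joins.

This all-or-none rule requires commitment. Once an EU has left, the ET and the other EUs would prefer to run the mechanism without him. If they do, he harvests for free, and for a single public good this is known to undermine participation [2], [3].

The multi-channel model of [1] contains a second source of discipline. EUs harvest on different channels, so after an exit the efficient power vector may move away from the leaver's channels. This penalty needs no commitment, because it is what the remaining agents want. We determine how many EUs it can hold.

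### 1.2 Challenges

A dimension count suggests that $N$ channels hold $O(N)$ EUs. The ET has $N$ variables, and under quadratic losses the leverages of the individual EUs sum to at most $N$.

However, an exit need not be a small perturbation. At fixed Lindahl prices, an EU's loss is quadratic in a small change of his power but only linear in a large increase. An exit can therefore disturb large taxpayers slightly and flood small taxpayers with power, at little total cost. Any general upper bound must handle arbitrarily many scales of taxes and gains.

### 1.3 Solution Approach and Contributions

We replace the all-or-none rule by the participation game of Saijo and Yamato [2] and ask two questions.

**Question 1.** *How many EUs can $N$ channels retain when the ET always serves the participants efficiently?*

**Question 2.** *How does the answer depend on the heterogeneity of the EUs and on the ET's hardware?*

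Our results concern weighted $\alpha$-fair utilities and unilateral exits. Each count is a maximum over gains and weights, and implicit constants depend only on $\alpha$.

- *Participation Capacity:* $N$ channels retain $\Theta(2^N)$ EUs (Theorem 1). The lower bound doubles the population with each new channel. The upper bound charges each EU to a subset of the channels.
- *Near-Complete Exclusion:* The maximum number of EUs who lose almost all their power by leaving is exactly $2^N-1$ (Theorem 2).
- *Role of Heterogeneity:* With taxes within a factor $\Delta$, the count is $O(N(1+\log\Delta))$. This is tight when $1+\log_2\Delta\le2^{N/16}$ (Theorem 3).
- *Multi-Antenna Extension:* On one channel, the count is finite for two antennas and unbounded for three (Theorem 4).

Section 2 discusses earlier work, and Section 3 gives the model. Section 4 analyzes a single exit. Sections 5 and 6 treat one channel and several channels, and Section 7 treats antennas. Section 8 gives a numerical instance, and Section 9 concludes. Proofs are in Appendix A.

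## 2 Related Work

Saijo and Yamato [2], [3] introduced the two-stage game used here and showed that full participation often fails. Dixit and Olson [4] studied a related game for a discrete good. Healy [5] and Furusawa and Konishi [6] studied allocations that resist free-riding and obtained negative results for replicated economies. Karp and Simon [7] showed that the size of a stable environmental agreement is sensitive to functional forms. These studies do not determine how participation grows with the number of goods.

Two other works ask extremal questions. Nakagawa [8] limited the number of players who contribute to several goods at once in a voluntary contribution game, which has no Lindahl stage. Angulo [9] maximized the bill that participants will bear when output is the size of a connected network. To our knowledge, Questions 1 and 2 have not been posed before.

An exit is mathematically a leave-one-out perturbation. Bounds linear in the dimension are known for such perturbations under uniform curvature [10], and for sensitivities at a single scale [11]. The upper bound in Theorem 3 is of this familiar kind, and it uses the trace–rank inequality as in [12]. Reference [11] also shows that an asymmetric loss can force exponentially large sparsifiers. That example uses signed vectors and equal weights, whereas equal taxes give only $O(N)$ here.

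We borrow several other ideas. Comparing each EU with his predecessors resembles the eluder dimension [13]. Counting supports is standard for nonnegative factorizations [14], and doubling a matrix with a constant number of extra factors appears in [15]. Sums of squares give small semidefinite factorizations in [16].

## 3 System Model and Problem Formulation

### 3.1 System Model

*ET and EUs:* We use the model of [1], including its convention that the ET is "she" and an EU is "he". The ET serves the EUs $\mathcal K=\{1,\dots,K\}$ over $N$ channels. She chooses a power vector in
$$\mathcal P=\Big\{p\in\mathbb R^N_+:\ \sum_n p_n\le P_{\max},\ \ p_n\le P_{{\rm peak},n}\ \text{for all } n\Big\},$$
where all caps are positive. Her cost $C(p)$ is convex, continuously differentiable and strictly increasing in each coordinate.

*Utilities:* EU $k$ has a nonzero gain vector $h_k\ge0$ and receives $q_k(p)=h_k\cdot p$. He *hears* channel $n$ if $h_{k,n}>0$. We adopt the utility family used in the simulations of [1].

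**Assumption 1.** *There is a common $\alpha>0$ such that $U_k=w_ku$, where $w_k>0$ and $u(q)=q^{1-\alpha}/(1-\alpha)$. For $\alpha=1$, $u(q)=\ln q$.*

We set $u(0)=-\infty$ when $\alpha\ge1$. Appendix B relaxes Assumption 1 and shows that some curvature assumption is necessary.

*Allocation:* If the set $S$ participates, the ET transmits
$$p^S\in\arg\max_{p\in\mathcal P}\ SW_S(p),\qquad SW_S(p)=\sum_{k\in S}U_k(q_k(p))-C(p).$$
Each $k\in S$ pays $U_k'(q_k(p^S))\,q_k(p^S)$. This is the constrained Lindahl allocation of [1] for the participants, and we take it as the outcome of Phase II. A system includes a rule for breaking ties among maximizers. All our bounds and constructions work for every such rule.

**Game 1** (Participation Game).
- *Players:* the EUs.
- *Strategy:* join or stay out.
- *Payoff:* $U_k(q_k(p^S))$, less the tax if $k$ belongs to the set $S$ of EUs who join.

### 3.2 Example Model

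**Example 1.** Let $\alpha=1$ and $C(p)=p_1+p_2$, with slack caps. Three EUs have weights $4,1,1$ and gains $(1,1),(1,0),(0,1)$. If all join, the ET transmits $(3,3)$ and the taxes are $4,1,1$.

If EU 2 leaves, she transmits $(0,5)$ and he receives nothing. EU 3 is symmetric. If EU 1 leaves, she transmits $(1,1)$, and his payoff falls from $4\ln6-4$ to $4\ln2$. Hence all three stay.

### 3.3 Problem Formulation

**Definition 1.** *A system is* self-enforcing *if full participation is a Nash equilibrium of Game 1. The* participation capacity *$K^*(N)$ is the supremum of $K$ over self-enforcing $N$-channel systems.*

Deleting the non-participants from any pure equilibrium leaves a self-enforcing system. Thus $K^*(N)$ also bounds the number of participants in every pure equilibrium, however large the population.

## 4 Exit from a Constrained Lindahl Allocation

Write $p^*=p^{\mathcal K}$ and $p^{-k}=p^{\mathcal K\setminus\{k\}}$, and let $t_k$ be EU $k$'s tax when all join. Participants always receive positive power (Appendix A.1), so we may define
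$$g_j=\frac{h_j}{q_j(p^*)},\qquad x_{jk}=g_j\cdot p^{-k},\qquad \ell_k=x_{kk}.$$
We call $\ell_k$ the *leakage* of EU $k$. It is the fraction of his power that he keeps by leaving.

**Lemma 1.** *EU $k$ weakly prefers to stay if and only if $\ell_k\le\theta$, where $\theta=\alpha^{1/(1-\alpha)}\in(0,1)$, with $\theta=1/e$ for $\alpha=1$.*

Next let $\psi(x)=(x-1)(1-x^{-\alpha})$. This function falls from $\infty$ to $0$ on $(0,1]$ and then rises to $\infty$. Let $a<1<b$ solve $\psi=2$, and put $A=(b-1)^2/2>2$. All our upper bounds rest on the next lemma.

**Lemma 2** (Exit Inequality). *For every EU $k$,*
$$\sum_{j\ne k}t_j\psi(x_{jk})\le t_k(1-\ell_k).\tag{1}$$
*Consequently, with $J_k=\{j\ne k:t_j\ge t_k/2\}$,*
$$a\le x_{jk}\le b\quad(j\in J_k),\qquad \sum_{j\in J_k}t_j(1-x_{jk})^2\le At_k.\tag{2}$$

Intuitively, an EU's tax limits how much his exit can disturb the others.

For the lower bounds, we choose the taxes first and build a system around them.

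**Definition 2** (Normalized System). *Take numbers $t_j>0$ and vectors $g_j,p^*\ge0$ with $g_j\cdot p^*=1$ for all $j$. Set $w_j=t_j$, $h_j=g_j$ and $C(p)=\sum_jt_j\,g_j\cdot p$, with caps large enough never to bind.*

A channel that nobody hears is given unit cost and is never used. Rescaling the channels turns the cost into $\sum_np_n$. Define
$$\phi(x)=\int_1^x(1-s^{-\alpha})\,ds\ge0,\qquad L_k(z)=t_k\,g_k\cdot z+\sum_{j\ne k}t_j\,\phi(g_j\cdot z).$$

**Lemma 3.** *In a normalized system, $p^*$ is efficient, the taxes are $t_j$, and $p^{-k}$ minimizes $L_k$ over $z\ge0$. Let $\bar\ell_k$ be the largest leakage among these minimizers.*

1. *For every $z\ge0$, we have $\bar\ell_k\le L_k(z)/t_k$.*
2. *If $z_i\ge0$ and $L_k(z_i)\to\min L_k$, then $\limsup g_k\cdot z_i\le\bar\ell_k$.*

## 5 Single-Channel Participation

We first record a benchmark, which is the counterpart of [2] in this model.

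**Proposition 1.** *$K^*(1)=\lfloor 1/(1-\theta^\alpha)\rfloor$. In a normalized single-channel system of $m$ identical EUs, each leakage is $(1-1/m)^{1/\alpha}$.*

For example, one channel retains one EU when $\alpha=1$ and two when $\alpha=1/2$. Let $\kappa\ge1$ be the largest integer strictly below $1/(1-\theta^\alpha)$. Then $\kappa$ identical EUs have leakages strictly below $\theta$.

## 6 Multi-Channel Participation

### 6.1 The Participation Capacity

Giving each channel its own group retains $\kappa N$ EUs. Overlapping the groups does much better.

**Lemma 4** (Doubling). *Suppose that a normalized $N$-channel system has $K$ EUs, all with $\bar\ell_k<\epsilon$. Let $m\ge1$ be an integer with $(1-1/m)^{1/\alpha}<\epsilon$. Then some normalized $(N+1)$-channel system has $2K+m$ EUs, all with $\bar\ell_k<\epsilon$.*

The new system has three groups, in decreasing order of tax. A *heavy* copy of the old system hears the new channel well and the old channels faintly. A *middle* group hears only the new channel. A *light* copy hears only the old channels.

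When a light EU leaves, the ET reacts on the old channels, and the heavy EUs barely notice. When a heavy EU leaves, she can turn down the new channel and make the same reaction at far higher power. This floods the light EUs, whose taxes are too small to matter. The two copies thus use the same channels at different power levels.

**Theorem 1** (Participation Capacity). *Under Assumption 1, an $N$-channel system has at most $12A\delta^{-6}2^N$ EUs with leakage at most $1-\delta$, for every $\delta\in(0,1]$. Moreover,*
$$\kappa\,(2^N-1)\ \le\ K^*(N)\ \le\ \frac{12A}{(1-\theta)^6}\,2^N.$$

For the upper bound, we order the EUs by decreasing tax. For each set of channels, we measure how well it can reproduce the received powers of the first $k$ EUs. An EU with small leakage worsens this fit substantially for some set, and each set can be charged only a bounded number of times.

The lower bound uses a linear cost. Appendix B.1 obtains the same order for any fixed caps and any fixed admissible cost of total power.

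### 6.2 Near-Complete Exclusion

The all-or-none rule gives a leaver nothing. We can count exactly how many EUs may face almost the same penalty from an efficient ET.

**Theorem 2** (Exact Count). *Under Assumption 1, let $0<\epsilon\le a^2/(8b)$. For every $N$, the maximum number of EUs with leakage at most $\epsilon$ in an $N$-channel system is $2^N-1$. It is attained by a self-enforcing system in which, for each nonempty set of channels, one EU hears exactly that set.*

### 6.3 Impact of the Tax Spread

Let $K^*(N,\Delta)$ be the capacity among systems with $\max_kt_k\le\Delta\min_kt_k$.

**Theorem 3** (Bounded Spread). *Under Assumption 1, for all $N$ and $\Delta\ge1$,*
$$K^*(N,\Delta)\le\frac{1+2A}{(1-\theta)^2}\,N\,(1+\log_2\Delta).$$
*If $1+\log_2\Delta\le2^{N/16}$, then also $K^*(N,\Delta)\ge c_\alpha N(1+\log_2\Delta)$, where $c_\alpha>0$ depends only on $\alpha$.*

This theorem has two consequences. First, retaining order $2^N$ EUs requires a spread that is doubly exponential in $N$. Theorem 1 is therefore a limit of the model rather than a practical design target.

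Second, for $\alpha\neq1$ the weights can be absorbed into the gains, so that all EUs have the same utility. Then $t_k=q_k(p^*)^{1-\alpha}$, and $\log\Delta$ is proportional to the range of received powers in decibels. Within the stated range, the capacity has the order of the number of channels times one plus this dynamic range.

## 7 Multi-Antenna Participation

Reference [1] leaves beamforming for future work. Consider one channel and $M$ antennas. As in [17], the ET chooses a covariance matrix $Q\succeq0$ with $\operatorname{tr}Q\le P_{\max}$, and EU $k$ receives $h_k^HQh_k$, where $0\ne h_k\in\mathbb C^M$. The cost is a convex, continuously differentiable, strictly increasing function of $\operatorname{tr}Q$.

Received power is linear in $Q$, so Game 1 and Lemmas 1, 2 and 3(1) carry over with the same proofs.

**Theorem 4** (Two versus Three Antennas). *Under Assumption 1:*

1. *If $M\le2$, the size of a self-enforcing system is bounded by a constant depending only on $\alpha$.*
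2. *If $M=3$, then for every $K\ge3$ and $\epsilon>0$ there is a self-enforcing system of $K$ EUs, with cost $\operatorname{tr}Q$ and a slack cap, in which every leakage is below $\epsilon$.*

Thus no fixed number of orthogonal channels matches the capacity of three antennas. The proof of part 1 uses compactness and gives no explicit constant.

## 8 Numerical Results

The table gives a normalized three-channel system with $\alpha=1$, $p^*=(1,1,1)$ and $\gamma=10^{-6}$. Here $\phi(x)=x-1-\ln x$. By Lemma 3(1), the last column, which is rounded up, bounds the leakage.

| EU | $t_k$ | $g_k$ | Test vector $z$ | $L_k(z)/t_k$ |
|---|---|---|---|---|
| 1 | $2\cdot10^{11}$ | $(\gamma/2,\gamma/2,1-\gamma)$ | $(0.1,0.1,0.1)$ | 0.241 |
| 2 | $10^{10}$ | $(\gamma,0,1-\gamma)$ | $(1,2\cdot10^6,0.01)$ | 0.362 |
| 3 | $10^{10}$ | $(0,\gamma,1-\gamma)$ | $(2\cdot10^6,1,0.01)$ | 0.362 |
| 4 | $10^8$ | $(0,0,1)$ | $(10^6,10^6,0)$ | 0.220 |
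| 5 | $20$ | $(1/2,1/2,0)$ | $(0.1,0.1,1)$ | 0.245 |
| 6 | $1$ | $(1,0,0)$ | $(0,2,1)$ | 0.317 |
| 7 | $1$ | $(0,1,0)$ | $(2,0,1)$ | 0.317 |

Every bound is below $1/e>0.367$, so all seven EUs stay.

**Observation 1.** *With logarithmic utilities, three shared channels can retain seven EUs, while three separate single-channel systems retain three.*

## 9 Conclusion

Efficient reallocation across channels can replace the all-or-none threat, up to a limit. For weighted $\alpha$-fair utilities, that limit is of order $N$ when taxes are comparable and of order $2^N$ when they are unrestricted. With three antennas there is no such limit.

These are existence results for favorable gains and weights, and we do not claim that full participation is the only equilibrium. The exact constant in Theorem 1 remains open. In particular, we do not know whether $K^*(N)=2^N-1$ for logarithmic utilities.

## Appendix A: Proofs

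### A.1 Proofs of Lemmas 1 and 2

Suppose that a participant receives zero power. Move a small fraction $s$ toward a feasible point at which everyone receives positive power. For $\alpha<1$, this gains order $s^{1-\alpha}$ and loses $O(s)$. For $\alpha\ge1$, it lifts the objective from $-\infty$. Hence participants receive positive power at every optimum.

Since $t_k=w_kq_k(p^*)^{1-\alpha}$, the payoff from staying minus the payoff from leaving is
$$t_k\Big(\int_{\ell_k}^1s^{-\alpha}ds-1\Big).$$
This decreases in $\ell_k$ and vanishes at $\theta$, which proves Lemma 1.

First-order optimality of $p^*$ and of $p^{-k}$, together with convexity of $C$, gives
$$\sum_jt_j(x_{jk}-1)\le C(p^{-k})-C(p^*),$$
$$\sum_{j\ne k}t_jx_{jk}^{-\alpha}(1-x_{jk})\le C(p^*)-C(p^{-k}).$$
Adding these yields (1).

For $j\in J_k$, (1) gives $\psi(x_{jk})\le2$, so $a\le x_{jk}\le b$. The ratio $\psi(x)/(x-1)^2$ is a secant slope of the concave function $1-x^{-\alpha}$, so it is nonincreasing. It equals $1/A$ at $b$. Therefore
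$$(x-1)^2\le A\psi(x)\qquad(0<x\le b),\tag{3}$$
and (2) follows. ∎

### A.2 Proof of Lemma 3

We have $\phi(x)=x-u(x)+\text{const}$. Up to constants, $-SW_{\mathcal K}(z)=\sum_jt_j\phi(g_j\cdot z)$ and $-SW_{\mathcal K\setminus\{k\}}(z)=L_k(z)$. The first function is minimized exactly when all $g_j\cdot z=1$, so $p^*$ is efficient and the taxes are $t_j$.

Part 1 follows from $t_k\ell_k\le L_k(p^{-k})\le L_k(z)$.

For part 2, discard the channels that nobody hears. Then $L_k$ is lower semicontinuous with bounded sublevel sets. Hence $(z_i)$ is eventually bounded, and each of its limit points is a minimizer. ∎

### A.3 Proof of Proposition 1

With one channel, $x_{jk}=\ell_k$ for all $j$. Consider a self-enforcing system with $K\ge2$, and let $t=\sum_jt_j$. Dividing (1) by $1-\ell_k>0$ gives $(t-t_k)(\ell_k^{-\alpha}-1)\le t_k$. Hence $1-\theta^\alpha\le1-\ell_k^\alpha\le t_k/t$. Summing over $k$ gives $K(1-\theta^\alpha)\le1$.

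For $m$ EUs with $t_j=g_j=1$, the function $L_k(s)=s+(m-1)\phi(s)$ has the unique minimizer $(1-1/m)^{1/\alpha}$. (The second term is absent when $m=1$.) This minimizer is at most $\theta$ exactly when $m(1-\theta^\alpha)\le1$. ∎

### A.4 Proof of Lemma 4

Let $(t_j,g_j,p^*)$ describe the old system, and let $\eta>0$ be small. Write new power vectors as $(p,s)$, where $s$ is the power on the new channel. Define the groups as follows.

| Group | Taxes | Gains |
|---|---|---|
| Heavy ($K$ EUs) | $t_j$ | $(\eta^3g_j,\ 1-\eta^3)$ |
| Middle ($m$ EUs) | $\eta$ | $(0,\ 1)$ |
| Light ($K$ EUs) | $\eta^5t_j$ | $(g_j,\ 0)$ |

This system is normalized at $(p^*,1)$. Put
$$y=\eta^3p+(1-\eta^3)s\,p^*,\qquad \Phi(z)=\sum_jt_j\phi(g_j\cdot z).$$
Heavy EU $j$ receives $g_j\cdot y$.

In each case below, the new exit objective, after scaling, is an old exit objective plus nonnegative terms. We show that its minimum tends to the old minimum as $\eta\to0$. Lemma 3(2) then gives $\bar\ell<\epsilon$ for all small $\eta$. We use $\phi(x)\le x$ for $x\ge1$ and $\phi(1+v)=O(v^2)$ as $v\to0$. Let $z$ minimize the old $L_k$.

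*Light EU $k$.* The objective divided by $\eta^5$ is
$$L_k(p)+\eta^{-5}\Phi(y)+\eta^{-4}m\,\phi(s).$$
At $(p,s)=(z,1)$, we have $g_j\cdot y=1+O(\eta^3)$. The value is therefore $L_k(z)+O(\eta)$.

*Middle EU.* The objective divided by $\eta$ is
$$\big[s+(m-1)\phi(s)\big]+\eta^{-1}\Phi(y)+\eta^4\Phi(p).$$
The bracket is the single-channel objective of Proposition 1. Take its minimizer $s=(1-1/m)^{1/\alpha}$, and take $p=(s+\eta^{-3}(1-s))p^*$. Then $y=p^*$ and $1\le g_j\cdot p\le\eta^{-3}$. The last two terms total $O(\eta)$.

*Heavy EU $k$.* The objective is
$$L_k(y)+\eta\,m\,\phi(s)+\eta^5\Phi(p).$$
Fix $\tau>0$, and take $s=\tau$ and $p=\eta^{-3}(z+\tau p^*)$. For small $\eta$, we have $1\le g_j\cdot p=O(\eta^{-3})$. The value therefore tends to $L_k(z+2\tau p^*)$ as $\eta\to0$, and this tends to $L_k(z)$ as $\tau\to0$.

There are finitely many EUs, so one small $\eta$ works for all of them. ∎

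### A.5 Proof of Theorem 1

For the lower bound, start with $\kappa$ identical EUs on one channel. Apply Lemma 4 repeatedly with $m=\kappa$ and $\epsilon=\theta$. This gives $\kappa(2^N-1)$ EUs, all of whom stay by Lemma 1.

For the upper bound, label the EUs with $\ell_k\le1-\delta$ as $1,\dots,m$, so that $t_1\ge\dots\ge t_m$. For $1\le k\le m+1$ and a set $B$ of channels, define
$$E_k(z)=\sum_{j<k}t_j(1-g_j\cdot z)^2,\qquad F_k(B)=\min\{E_k(v):v\in\mathbb R^N,\ \operatorname{supp}v\subseteq B\}.$$
The minimum allows negative entries. The values $F_k(B)$ are nonnegative and nondecreasing in $k$.

We claim that each $k\le m$ has a set $B$ with
$$F_{k+1}(B)\le\frac{2At_k}{\delta^4},\qquad F_{k+1}(B)-F_k(B)\ge\frac{\delta^2t_k}{6}.\tag{4}$$

*Step 1: Choice of $B$.* Put $r(z)=1-g_k\cdot z$ and $D(z)=E_k(z)+At_k$. Maximize $r(z)^4/D(z)$ over $z\ge0$ with $r(z)\ge0$.

By (2), the point $p^{-k}$ gives a value of at least $\delta^4/(2At_k)$. Since $r\le1$, the positive superlevel sets are compact once we set to zero the channels that none of the EUs $1,\dots,k$ hears. So a maximizer $z$ exists. Let $B$ be its support, and write $r=r(z)$ and $D=D(z)$. From $r\le1$ and $D\ge At_k$, we obtain
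$$D\le2At_k/\delta^4,\qquad r^4\ge\delta^4/2.$$
The first part of (4) follows, because $F_{k+1}(B)\le E_{k+1}(z)=E_k(z)+t_kr^2\le D$.

*Step 2: The increment.* Let $v$ attain $F_{k+1}(B)$, and put $d=v-z$. Orthogonality of the least-squares residual gives
$$\sum_{j\le k}t_j(g_j\cdot d)^2=E_{k+1}(z)-E_{k+1}(v)\le D.$$
Since $d$ is supported in $B$ and $r>0$, the point $z+sd$ is feasible for small $s$ of either sign. Differentiating $4\ln r-\ln D$ along $d$ gives
$$g_k\cdot d=\frac r{2D}\sum_{j<k}t_j(1-g_j\cdot z)(g_j\cdot d).$$
By Cauchy–Schwarz, the sum has absolute value at most $D$. Thus $|g_k\cdot d|\le r/2$, and so $1-g_k\cdot v\ge r/2$. It follows that
$$F_{k+1}(B)=E_k(v)+t_k(1-g_k\cdot v)^2\ge F_k(B)+t_kr^2/4.$$
As $r^2\ge\delta^2/\sqrt2$, this proves (4).

*Step 3: Counting.* Suppose that $s$ EUs are assigned the same set $B$, and let $k$ be the last of them. Each has tax at least $t_k$, so (4) gives
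$$s\,\delta^2t_k/6\le F_{k+1}(B)\le2At_k/\delta^4.$$
Hence $s\le12A\delta^{-6}$. There are $2^N$ sets $B$, which proves the first assertion. Taking $\delta=1-\theta$ bounds $K^*(N)$. ∎

### A.6 Proof of Theorem 2

For attainment, start with one EU on one channel. Apply Lemma 4 repeatedly with $m=1$ and tolerance $\min(\epsilon,\theta)$. The light copy keeps each old set of channels, the heavy copy adds the new channel to it, and the middle EU hears the new channel alone. Thus every nonempty set occurs once.

For the upper bound, label the EUs with $\ell_k\le\epsilon$ as $1,\dots,m$ by decreasing tax. Put $\lambda=a/(4b)$ and
$$G_k(z)=g_k\cdot z+\lambda\max_{j<k}\operatorname{dist}(g_j\cdot z,[a,b]),$$
where an empty maximum is zero. Minimizing $G_k$ over $z\ge0$ is a linear program bounded below, so it has a solution $z_k$.

By (2), $G_k(z_k)\le G_k(p^{-k})=\ell_k\le\lambda a/2$. Therefore
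$$a/2\le g_j\cdot z_k\le b+a/2\qquad(j<k).\tag{5}$$
Set $z_{m+1}=p^*$, which also satisfies (5).

Suppose that $k<l$ and that $z_k$ and $z_l$ have the same support. Then $z_k-sz_l\ge0$ for small $s>0$. Applying (5) to $z_l$,
$$G_k(z_k-sz_l)\le G_k(z_k)-s\,a/2+s\lambda(b+a/2)<G_k(z_k).$$
This contradicts minimality. The $m+1$ supports are thus distinct, so $m+1\le2^N$. ∎

### A.7 Proof of Theorem 3

**A.7.1 Upper Bound.** Split a self-enforcing system into at most $1+\log_2\Delta$ groups, each with taxes within a factor of two. For a group of size $m$, form the $m\times m$ matrix
$$X_{jk}=1-x_{jk}=g_j\cdot(p^*-p^{-k}).$$
Its rank is at most $N$, and its diagonal entries lie in $[1-\theta,1]$. By (2), each column has squared norm at most $1+2A$. The trace is at most the sum of the singular values, so
$$m^2(1-\theta)^2\le(\operatorname{tr}X)^2\le N\|X\|_F^2\le Nm(1+2A).$$
Hence $m\le(1+2A)N/(1-\theta)^2$ for each group.

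**A.7.2 Construction.** Fix $R\ge2$ with $(1+\alpha)(48/R)^2<\theta$. Index the EUs by the grid $\{0,\dots,T-1\}\times\{0,\dots,m-1\}$, and give EU $(i,s)$ the tax $R^{-3i}$. Let $H=\lceil\log_2\max(T,m)\rceil$. Define the dyadic squares
$$S_l(I,J)=\{(i,s)\text{ in the grid}:\lfloor i/2^l\rfloor=I,\ \lfloor s/2^l\rfloor=J\}.$$

One base channel has gain $1$ for everyone, and $p^*$ puts unit power on that channel alone. For each $0\le l<H$, each $0\le J<\lceil m/2^l\rceil$ and each residue $c$ modulo $8$, add a channel $(l,J,c)$. Its gain is $R^{2^{l+1}I}$ on each square $S_l(I,J)$ with $I\equiv c$, and zero elsewhere. This normalized system has at most $1+16m+8H$ channels and spread $R^{3(T-1)}$.

**A.7.3 Leakage.** Fix $k=(i_0,s_0)$. For each $l<H$, the level-$l$ square containing $k$ has at most three nonempty siblings in its parent square. Together, these siblings partition the grid minus $k$.

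For each sibling $S_l(I,J)$, put power $R^{-2^{l+1}I}$ on channel $(l,J,I\bmod8)$. Let $z$ be the resulting vector, with no power on the base channel. Each such term delivers power $1$ on its sibling. It also delivers an *echo* of power $R^{16v2^l}$ on $S_l(I+8v,J)$, for each integer $v\ne0$.

An EU $j=(i,s)$ in this echo satisfies $|i-i_0-8v2^l|<2^{l+1}$. Hence $j\ne k$ and $t_j/t_k\le R^{(6-24v)2^l}$. In particular, $g_k\cdot z=0$. For $j\ne k$, we have $g_j\cdot z=1+y_j$, where $y\ge0$ is the sum of all the echoes.

Put $\omega(x)=\min(x,x^2)$ and
$$W(y)=\Big(\sum_j(t_j/t_k)\,\omega(y_j)\Big)^{1/2}.$$
The function $\sqrt\omega$ is concave and vanishes at zero, so it is subadditive. By Minkowski's inequality, $W$ is subadditive on nonnegative vectors.

One echo reaches at most $4^l$ EUs. Use $\omega(x)\le x$ when $v>0$ and $\omega(x)\le x^2$ when $v<0$. In both cases, the echo has
$$W^2\le4^lR^{(6-8|v|)2^l}\le4^lR^{-2|v|2^l}.$$
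The powers of two dividing $n$ sum to at most $2n$. Summing over the echoes therefore gives
$$W(y)\le6\sum_{l\ge0}\sum_{v\ge1}2^lR^{-v2^l}\le12\sum_{n\ge1}nR^{-n}\le48/R.$$
Finally, $\phi(1+x)\le\min(x,\alpha x^2/2)\le(1+\alpha)\omega(x)$ for $x\ge0$. Lemma 3(1) gives $\bar\ell_k\le(1+\alpha)(48/R)^2<\theta$.

**A.7.4 Parameters.** For $N\ge50$, take $m=\lfloor N/50\rfloor$ and $T=1+\lfloor\log_2\Delta/(3\log_2R)\rfloor$. The spread is at most $\Delta$, and $T\le2^{N/16}$. Hence $H\le N/16+m$, and the number of channels is at most $1+24m+N/2\le N$. The number of EUs is
$$mT\ge\frac N{100}\cdot\frac{1+\log_2\Delta}{1+3\log_2R}.$$
For $N<50$, the hypothesis gives $N(1+\log_2\Delta)<450$, so a single EU suffices. ∎

### A.8 Proof of Theorem 4

**A.8.1 Three Antennas.** For $R\ge2$, take $t_j=R^{-5j}$ and $h_j=(1,R^j,R^{2j})^T$. Every EU receives $1$ from $Q^*=\operatorname{diag}(1,0,0)$. The normalized cost is $\operatorname{tr}(\Sigma Q)$, where $\Sigma=\sum_jt_jh_jh_j^T$. This matrix is positive definite for $K\ge3$, so a change of basis turns the cost into the trace.

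For EU $k$, use the test matrix $vv^T+2v'v'^T$, where $v=(1,0,-R^{-2k})^T$ and $v'=(0,R^{-k},-R^{-2k})^T$. With $y=R^{j-k}$, EU $j$ has $t_j/t_k=y^{-5}$ and receives
$$P(y)=(1-y^2)^2+2(y-y^2)^2=1-4y^3+3y^4.$$

- For $j=k$, we have $P(1)=0$.
- For $j<k$, we have $1/2\le1-4y^3\le P(y)\le1$. Since $\phi''\le\alpha2^{\alpha+1}$ on $[1/2,1]$, we get $\phi(P(y))\le\alpha2^{\alpha+4}y^6$.
- For $j>k$, we have $1\le P(y)\le3y^4$, so $\phi(P(y))\le3y^4$.

Lemma 3(1) and two geometric sums give $\bar\ell_k\le(3+\alpha2^{\alpha+4})/(R-1)$. This is below $\min(\epsilon,\theta)$ for large $R$.

**A.8.2 Two Antennas.** Proposition 1 covers $M=1$, so let $M=2$.

*Step 1: Geometry.* There are points $\xi_j\in\mathbb R^3$ such that $x_{jk}=f_k(\xi_j)$, where each $f_k$ has the form $\mu+c\,|\xi-\zeta|^2$ with $\mu,c\ge0$. To see this, consider the rank of $Q^*$.

If $Q^*$ has rank two, change basis so that $Q^*=I$, and scale each $h_j$ to unit length. Let $Q\succeq0$ have eigenvalues $\mu\le\mu'$, with a unit eigenvector $v$ for $\mu$. Then
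$$h_j^HQh_j=\mu+\tfrac12(\mu'-\mu)\,\|h_jh_j^H-vv^H\|_F^2.$$
Hermitian $2\times2$ matrices of trace one form a three-dimensional Euclidean space, so we take $\xi_j=h_jh_j^H$.

If $Q^*$ has rank one, arrange that $Q^*=\operatorname{diag}(1,0)$ and scale so that $h_j=(1,\xi_j)^T$, with $\xi_j\in\mathbb C\subset\mathbb R^3$. Completing the square in $\xi_j$ gives the required form.

*Step 2: Selection.* Suppose that there are self-enforcing systems with $K\to\infty$. By (1), the quantities $(t_j/t_k)\psi(x_{jk})$ sum to at most $K$ over ordered pairs $j\ne k$. By averaging, some $14$ EUs have a total of at most $182/(K-1)$ over their own pairs. Label them $1,\dots,14$ by decreasing tax. Along the sequence of systems,
$$\psi(x_{jk})=o(t_k/t_j)\qquad(j\ne k).\tag{6}$$

Translate so that $\xi_1=0$, and put $\rho_j=|\xi_j|$. For $j,k\ge2$, write
$$y_{jk}=x_{jk}-x_{1k}=v_k\cdot\xi_j+c_k\rho_j^2,$$
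where $v_k=\nabla f_k(0)$. Nonnegativity of $f_k$ gives $|v_k|^2\le4x_{1k}c_k$.

Put $\sigma=(1-\theta)/2$. By (2), (3) and (6), we have $x_{1k}\to1$, and eventually
$$y_{kk}\le-\sigma,\qquad y_{jk}=o\big(\sqrt{t_k/t_j}\big)\quad(j<k).\tag{7}$$
The first inequality implies
$$\sigma+c_k\rho_k^2\le-v_k\cdot\xi_k\le|v_k|\rho_k\le2\sqrt{x_{1k}\,c_k\rho_k^2}.$$
Hence $c_k\rho_k^2$ is bounded above and away from zero, and $|v_k|\rho_k$ is bounded.

Pass to a subsequence on which every ratio $\rho_j/\rho_k$ converges in $[0,\infty]$. Call $j$ and $k$ equivalent if the limit is positive and finite. Among the $13$ EUs $2,\dots,14$, either five are equivalent or four are pairwise inequivalent.

*Step 3: Five equivalent EUs.* Their matrix $(y_{jk})$ has bounded entries and rank at most four. By (7), it has a limit point that is triangular with nonzero diagonal. This contradicts its zero determinant.

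*Step 4: Four inequivalent EUs.* Suppose that $\rho_k/\rho_j\to\infty$. Then
$$x_{kj}\ge c_j\rho_k^2-|v_j|\rho_k=\Omega(\rho_k^2/\rho_j^2).$$
Since $\psi(x)\sim x$ at infinity, (6) gives $t_k/t_j=o(\rho_j^2/\rho_k^2)$. Thus $j<k$, and (7) gives $y_{jk}=o(\rho_j/\rho_k)$.

Now consider the $4\times4$ matrix
$$Y_{jk}=\frac{\xi_j}{\rho_j}\cdot(\rho_kv_k)=\frac{\rho_k}{\rho_j}\,y_{jk}-c_k\rho_k^2\,\frac{\rho_j}{\rho_k}.$$
It has bounded entries and rank at most three. Its entries with $j<k$ tend to zero, while its diagonal entries are at most $-\sigma$. This gives the same contradiction. ∎

## Appendix B: Extensions

### B.1 Extension to Other Costs

**Proposition 2.** *Under Assumption 1, fix positive caps and a cost $C(p)=c(\sum_np_n)$, where $c$ is convex, continuously differentiable and strictly increasing. For every $N\ge2$, some self-enforcing system with this cost and these caps has at least $2^{N-1}$ EUs.*

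*Proof.* Take the $(N-1)$-channel system of Theorem 2, rescaled so that $\sum_jt_jg_j=(1,\dots,1)$. Fix $s>0$ below all the caps. Put $\lambda=c'(s)>0$ and $s'=s-\eta\|p^*\|_1$, where $\eta>0$ is small. Give each old EU the weight $\eta\lambda t_j$ and the gains $(g_j/\eta,0)$. Add one EU with weight $\lambda s'$ and gains $(0,1/s')$.

Let $D(x)=c(x)-c(s)-\lambda(x-s)\ge0$. Up to a constant,
$$-SW_{\mathcal K}(p)=\sum_jw_j\phi(h_j\cdot p)+D(\|p\|_1).$$
Hence $(\eta p^*,s')$ is efficient. At $p=(\eta z,p_N)$, the exit objective of old EU $k$, divided by $\eta\lambda$, is
$$L_k(z)+\frac{s'}{\eta}\,\phi(p_N/s')+\frac{D(\|p\|_1)}{\eta\lambda}.$$
Take a minimizer $z$ of $L_k$ and set $p_N=s-\eta\|z\|_1$. This point is feasible, and the last two terms total $O(\eta)$. By Lemma 3(2), all old EUs stay when $\eta$ is small. If the new EU leaves, nobody else hears channel $N$, so his leakage is zero. ∎

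### B.2 Extension to Other Utilities

Suppose that each $U_k$ is twice differentiable on $(0,\infty)$, with $U_k'>0$ and $0<\alpha\le-qU_k''(q)/U_k'(q)\le\beta<\infty$. Then $U_k'(xq)/U_k'(q)$ lies between $x^{-\alpha}$ and $x^{-\beta}$.

The proof in Appendix A.1 again gives (1). It also shows that an EU stays only if his leakage is at most the threshold $\theta$ computed for $\beta$. All the upper bounds therefore remain valid with this threshold.

Strict concavity alone is not enough. Take one channel, $h_k=1$, $U_k(q)=\ln(1+q)$ and $C(p)=(K-\frac12)p$. The efficient power is positive with $K$ participants and zero with $K-1$, so this system is self-enforcing for every $K$.
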